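\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[inline]{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vj}{\mathbf{j}}

\title{Blind at Order Three: What Multi-Cellular Networks\\ Can and Cannot See of a Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
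Multi-cellular networks (MCN) and their scalable version (SMCN) were introduced to remove the topological blindspots of higher-order message-passing. SMCN counts connected components, and it was left open whether it captures higher homology. In the first part of the paper we give a negative answer that goes well beyond homology. Say that a homotopy invariant has \emph{bounded degree} if it depends on finitely many Postnikov stages. Every function of the fundamental group, or of finitely many homotopy groups, homology groups, cup products and cohomology operations, is of this kind. We prove that the only such invariants captured by networks of order three, of any depth and width, are the functions of the number of components. These networks include SMCN and its PPGN variant. In the second part we find the exact order at which homology appears. On regular cell complexes, a non-constant function of $H_d$, $d\ge1$, is captured at order $k\geq3$ if and only if it depends only on the rank and $k\ge 2d+3$. In particular, the first Betti number requires order five. Finally, we show that one barycentric subdivision of the input lets SMCN capture all rational Betti numbers.
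\end{abstract}

\section{Introduction}

Topological deep learning (TDL) processes data supported on cell complexes, in the hope that the network can make use of the shape of its domain. \citet{eitan} showed that the standard framework, higher-order message-passing (HOMP), can confuse complexes with different homology. They proposed two remedies. Multi-cellular networks (MCN) attach features to tuples of cells, and become fully expressive when the length of the tuples, called the \emph{order}, may grow with the input. Scalable MCN (SMCN) uses pairs of cells only. They proved that SMCN captures the $0$-th homology of any complex and the homology of surfaces in $\mathbb{R}^3$, and left higher homology of general complexes open. Behind this lies a broader question: \emph{Which topological invariants does a network of a given order capture?}

We answer it for order three, which covers SMCN, and for all homotopy invariants of bounded degree. The answer is that counting components is all these networks can do. On connected complexes they capture no non-trivial property of the fundamental group, of a homology or homotopy group, or of the cohomology ring in a fixed range. Depth, width and weights are unrestricted and may depend on the input.

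The failure includes rational Betti numbers, which may be unexpected. These are dimensions of kernels of Laplacians, and third-order graph networks determine Laplacian spectra. The difference is that higher Laplacians have signs. A network that receives only the incidence relation must recover the signs by orienting cells, and an orientation is specified by several cells at once. We build complexes along which a network with too few indices cannot carry an orientation. We then show that this loss, together with the classical inability to solve linear equations modulo $2$, is enough to dismantle any homotopy type one degree at a time.

Counting the indices needed to carry an orientation gives a sharp result at higher orders: the $d$-th Betti number appears exactly at order $2d+3$. It also suggests a remedy. After a barycentric subdivision every simplex has a canonical orientation, and SMCN recovers all rational Betti numbers.

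\paragraph{Our contributions.}
\begin{enumerate*}[label=(\arabic*)]
\item We determine all bounded-degree homotopy invariants captured by SMCN and by third-order MCN (Theorem~\ref{thm:main}).
\item We show that, after wedging with enough spheres, any homotopy invariant they capture on connected complexes is a function of the Euler characteristic (Corollary~\ref{cor:stable}).
\item We show that SMCN captures no non-trivial property of the fundamental group even on simplicial $2$-complexes (Theorem~\ref{thm:simplicial}).
\item For every order $k\ge3$ and degree $d\ge1$, we determine which functions of $H_d$ are captured (Theorem~\ref{thm:law}).
\item We give a preprocessing step that restores rational Betti numbers to SMCN (Proposition~\ref{prop:sd}).
\end{enumerate*}

\section{Previous Work}

\paragraph{Topological deep learning.}
Message-passing was extended to simplicial and regular cell complexes by \citet{bodnarS,bodnarC}, and to combinatorial complexes by \citet{hajij}. The closest work to ours is \citet{eitan}. Its lower bounds use covering maps and concern HOMP, whereas ours concern the architectures designed there to overcome them. \citet{akbari} characterize higher-order Weisfeiler--Leman (WL) tests on combinatorial complexes by counting logics and pebble games. \citet{desantis} show that WL tests of small dimension identify graphs embedded in oriented surfaces when the rotation system is part of the input. \citet{mantra} and \citet{schmidt} study the prediction of topological properties of triangulated manifolds experimentally. Some architectures receive \emph{signed} boundary matrices \citep{roddenberry}. Our lower bounds for rational Betti numbers do not apply to them, and give a reason to supply such signs.

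\paragraph{Expressive power and finite model theory.}
Invariant graph networks and PPGN \citep{maronI,maronP} are bounded by counting logics \citep{geerts}, and hence by the bijective pebble game of \citet{hella}. Hiding a twist by moving it away from the pebbles is the idea of \citet{cfi}; see also \citet{dawarricherby}. Our indistinguishability criterion is a convenient form of that argument. Linear equations over finite abelian groups cannot be solved in counting logic with boundedly many variables \citep{abd}, and our torsion construction is a topological version of this fact. In contrast, rank over $\mathbb{Q}$ is definable \citep{dghl}, and spectra are already determined by refinement with one marked node \citep{rattan}. Our upper bounds apply these known trace arguments. The new ingredients are the complexes that lose orientations, the exact count of indices, and the reduction of arbitrary homotopy types.

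\section{Preliminaries}

\paragraph{Complexes.}
A \emph{cellular complex} is a finite regular CW complex. A network receives the rank (dimension) of every cell and the face order $\le$, from which the incidence, adjacency and co-adjacency neighborhoods are defined. There are no other input features. A cellular complex is \emph{faithful} if $x\le y$ holds exactly when every vertex of $x$ is a vertex of $y$. A faithful complex is thus a combinatorial complex whose cells are their vertex sets. Simplicial complexes are faithful, so every finite CW complex is homotopy equivalent to a faithful one.

\paragraph{Models.}
We recall the architectures of \citet{eitan}. An MCN has \emph{order} $k$ if all its features are functions of at most $k$ cells. Its inputs are the neighborhood matrices. Its layers are HOMP updates, pointwise nonlinearities, and linear maps equivariant under reordering the cells of each rank. SMCN uses features $h(x,y)$ of at most two cells and has an additional \emph{subcomplex layer} (SCL). This layer applies an MLP to $h(x,y)$ and to sums of the forms
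\[
\sum_{z\in\mathcal N(x)}h(z,y),\qquad \sum_{z\in\mathcal N(y)}h(x,z),\qquad
\sum_{z\in\mathcal N(x)}h(x,z),\qquad \sum_{z\in\mathcal N(y)}h(z,y)
\]
for neighborhood functions $\mathcal N$. The PPGN variant also uses matrix products $\sum_z h(x,z)h'(z,y)$. A \emph{third-order model} is an MCN of order three in which SCL and PPGN layers are allowed too.

A class of models \emph{captures} an invariant $I$ on a class of complexes if any two complexes with different values of $I$ receive different outputs from some model. The model may depend on the pair, as in the positive results of \citet{eitan}.

\paragraph{Invariants of bounded degree.}
Two complexes have the same \emph{$n$-type} if their $n$-th Postnikov sections are homotopy equivalent. Attaching cells of dimension at least $n+2$, or wedging with spheres of dimension $n+1$, preserves the $n$-type. An invariant has \emph{degree $n$} if it depends only on the $n$-type, and \emph{bounded degree} if it has degree $n$ for some $n$. On connected complexes, the invariants of degree $1$ are the functions of the isomorphism class of $\pi_1$. Invariants of degree $n$ include $\pi_i$, $H_i$ and $H^i$ for $i\le n$, with all products and operations that stay in this range. Homology is integral, and $b_d$ is the rank of $H_d$.

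\paragraph{The pebble game.}
A position of the $k$-pebble game on $K,K'$ is a pair of tuples of cells $(\vx,\vx')$ of equal length at most $k$. In each round Spoiler deletes corresponding entries, leaving fewer than $k$. Duplicator then chooses a bijection $f$ from the cells of $K$ to those of $K'$, and Spoiler appends a pair $(y,f(y))$. Duplicator wins if she can always play so that $\vx\mapsto\vx'$ preserves and reflects equality, rank and $\le$. We write $K\equiv_kK'$ if she wins from the empty position. The following standard fact is proved in Appendix~\ref{apx:criterion}.

\begin{lemma}\label{lem:simulation}
Let $k\ge3$ and $K\equiv_kK'$. Then every MCN of order $k$, and every third-order model, has the same output on $K$ and $K'$.
\end{lemma}

\section{Expressivity Limitations of Third-Order Networks}

\subsection{A criterion for indistinguishability}

We compare a complex with a copy that has been altered at one site, where the site can be moved by isomorphisms.

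\begin{definition}[Defect system]\label{def:defect}
A \emph{defect system of order $k$} consists of cellular complexes $K$ and $K_j$ for $j\in J$, each partitioned into \emph{blocks} indexed by $J\sqcup\{\circ\}$, and of a non-empty set $M(\vx)\subseteq J$ for every tuple $\vx$ of at most $k$ cells of $K$. We require:
\begin{enumerate}[label=(D\arabic*)]
\item $K$ and $K_j$ have the same cells, blocks, ranks and face relations outside block $j$.
\item $M(\vx)$ depends only on the multiset of blocks of the entries of $\vx$, and contains none of these blocks. It can only shrink when an entry is added, and $M(\emptyset)=J$.
\item If $\vx$ has fewer than $k$ entries and $j,j'\in M(\vx)$, then some block-preserving isomorphism $K_j\to K_{j'}$ fixes every entry of $\vx$.
\end{enumerate}
The system is \emph{anchored} at a non-empty subcomplex $A$ in block $\circ$ if the isomorphisms in (D3) can be taken to be the identity on $A$.
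\end{definition}

Unless we say otherwise, $M(\vx)$ consists of all $j$ whose block contains no entry of $\vx$.

\begin{proposition}[Indistinguishability criterion]\label{prop:criterion}
In a defect system of order $k$, we have $K\equiv_kK_j$ for all $j\in J$.
\end{proposition}

\begin{example}[A branched torus and a branched Klein bottle]\label{ex:ring}
Arrange five copies of the $3$-cycle in a ring. Join each copy to the next by three tubes, one for each rotation of the $3$-cycle, where a tube consists of two rows of three squares. This is $K$. In $K_j$, the three tubes at position $j$ use the three reflections instead. Both complexes have $60$ vertices. They are circle bundles over a graph with $11$ independent cycles, and only the first bundle is orientable. Their Betti numbers are therefore $(1,12,11)$ and $(1,11,10)$.

Reflecting all circles on an arc between two positions moves the defect from one position to the other. Any one cell on the arc can be kept fixed while doing so, since every cell of a $3$-cycle is preserved by a reflection. Given three cells, one of the two arcs contains at most one of them. Hence $K\equiv_4K_j$.
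\end{example}

\subsection{Topological limitations}

\begin{theorem}[Blindness at order three]\label{thm:main}
For a homotopy invariant $I$ of bounded degree, the following are equivalent on faithful complexes.
\begin{enumerate}[label=(\arabic*)]
\item Third-order models capture $I$.
\item SMCN captures $I$.
\item $I$ is a function of the number of connected components.
\end{enumerate}
Moreover, a function of $\pi_1$ that third-order models capture on connected faithful $2$-complexes is constant.
\end{theorem}

The complete proof is in Appendix~\ref{apx:main}, and uses the constructions of Appendix~\ref{apx:constructions}.

\noindent\textit{Proof sketch.}
Let $I$ have degree $m\ge2$. In Example~\ref{ex:ring}, replace the $3$-cycle by an $m$-dimensional complex in which any \emph{two} cells are preserved by an orientation-reversing symmetry. Then a twist is invisible even in a ring that has been cut open and has both ends held fixed. Attaching the two ends to a complex $X$ along $f\in\pi_m(X)$ imposes the relation $f=f$ without the twist and $f=-f$ with it. A second construction hides the difference between the relations $2f=0$ and $f=0$. So elements of $\pi_m$ can be killed without changing $I$, and $I$ has degree $m-1$.

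In degree one the ring must stay closed. It can then kill only generators that are inverted by a symmetry of the whole presentation, and a group $\Gamma$ may have no such symmetry. We construct a presentation with $\Sym(N)$-symmetry in which every generator is inverted by a transposition. Killing the generators inverted by transpositions in $\Sym(N-1)$ leaves $\Gamma$, and killing all generators leaves the trivial group. Neither step changes $I$. \qed

\medskip
The Euler characteristic does not have bounded degree, and a network obtains it by counting cells. In a stable sense it is the only exception. Write $X\vee rS^N$ for the wedge of $X$ with $r$ spheres of dimension $N$.

\begin{corollary}\label{cor:stable}
Let $X,Y$ be connected finite complexes of dimension at most $N$, where $N\ge2$, with the same Euler characteristic. For all sufficiently large $r$, every homotopy invariant captured by third-order models on faithful complexes takes the same value on $X\vee rS^N$ and $Y\vee rS^N$.
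\end{corollary}

The complexes used above have non-simplicial cells. For SMCN with SCL layers, the result on the fundamental group does not need them (Appendix~\ref{apx:simplicial}).

\begin{theorem}[Simplicial inputs]\label{thm:simplicial}
A function of $\pi_1$ that SMCN captures on connected simplicial $2$-complexes is constant.
\end{theorem}

\section{Multi-Cellular Networks of Higher Order}

Raising the order makes homology visible, at the rate of one degree for every two additional indices. The results of this section and the next are proved in Appendix~\ref{apx:higher}.

\begin{theorem}[The order of homology]\label{thm:law}
Let $d\ge1$ and $k\ge3$, and let $F$ be a non-constant function on isomorphism classes of finitely generated abelian groups. MCNs of order $k$ capture $F(H_d)$ on cellular complexes if and only if
\[
F\text{ depends only on the rank}\qquad\text{and}\qquad k\ge2d+3 .
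\]
For $d=1$, the same holds on faithful $2$-complexes.
\end{theorem}

A similar restriction applies to all invariants of bounded degree.

\begin{proposition}\label{prop:type}
Let $k\ge3$. An invariant of bounded degree that MCNs of order $k$ capture on connected cellular complexes has degree $k-2$.
\end{proposition}

\section{Recovering Betti Numbers with Scalable Networks}

The simplices of the barycentric subdivision $\sd K$ are the chains $x_0<\dots<x_i$ of cells of $K$. We give each chain the set of ranks of its members as an input feature. A single simplex of $\sd K$ then carries an orientation that takes several cells to specify in $K$.

\begin{proposition}\label{prop:sd}
If $b_d(K)\ne b_d(K')$ for some $d$, then some SMCN model separates $\sd K$ from $\sd K'$.
\end{proposition}

For simplicial or cubical complexes of fixed dimension, subdivision multiplies the number of cells by a constant. The model in the proof stores a quadratic number of features, and its depth is at most linear in the number of simplices.

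\section{Conclusion}

Among homotopy invariants of bounded degree, SMCN and all third-order models capture the number of components and nothing else. In the MCN hierarchy, the rank of $H_d$ appears at order $2d+3$, and its torsion appears at no fixed order. The obstacle for the rank is the transport of orientations, and subdividing the input removes it.

\paragraph{Limitations and future work.}
Our results concern worst-case expressivity, and we report no experiments. Theorem~\ref{thm:main} joins any two connected $n$-types by a finite chain of indistinguishable pairs; it does not assert that one pair suffices. Our examples are not manifolds, so we do not settle whether SMCN captures orientability of surfaces, nor do we settle planarity. For $d\ge2$, the sharp lower bound in Theorem~\ref{thm:law} uses regular cell complexes that are not faithful, and the threshold for faithful complexes may be lower. Finally, order five captures $b_1$, but we do not know whether order four captures any non-constant invariant of bounded degree on connected complexes.

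\newpage
\appendix

Appendix~\ref{apx:criterion} proves the indistinguishability criterion, and Appendix~\ref{apx:constructions} constructs the defect systems. Appendices~\ref{apx:main} and~\ref{apx:simplicial} treat third-order models and simplicial inputs. Appendix~\ref{apx:higher} treats higher orders and subdivision. Besides textbook homotopy theory \citep{hatcher}, we use one classical result.

\paragraph{Whitehead's stabilization theorem \citep{whitehead}.}
\emph{Let $N\ge2$. If two connected finite CW complexes $X,Y$ of dimension at most $N$ have the same $(N-1)$-type, then $X\vee aS^N\simeq Y\vee bS^N$ for some $a,b\ge0$.}

\section{A Criterion for Indistinguishability}\label{apx:criterion}

\begin{proof}[Proof of Lemma~\ref{lem:simulation}]
Call a function of at most $k$ cells, defined on both complexes, \emph{stable} if it takes equal values at $\vx$ and $\vx'$ whenever Duplicator wins from $(\vx,\vx')$. Rank, equality and $\le$ are stable. Stability is preserved by pointwise operations, and by permuting, identifying or adding arguments up to a total of $k$. Duplicator's bijection shows that it is also preserved by taking the multiset of values over one argument, and hence by any aggregation over that argument.

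Adjacency and co-adjacency of two cells are defined by aggregating over a third, so they are stable. HOMP, SCL and PPGN layers aggregate over one argument of a function of at most three cells.

An equivariant linear layer is a combination of maps that sum over all input tuples having a prescribed pattern of equalities and inequalities among themselves and with the output tuple. Inclusion--exclusion removes the inequalities. Each remaining map identifies some arguments, sums some out, adds new ones, and multiplies by indicators of equalities. None of these steps uses more than $k$ arguments. So every feature, including the output, is stable.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:criterion}]
Let $K'$ be one of the $K_j$. Call $(\vx,\vx')$ \emph{good} if there are $j\in M(\vx)$ and a block-preserving isomorphism $\phi_j\colon K_j\to K'$ with $\phi_j(\vx)=\vx'$. The empty position is good. By (D1) and (D2), a good position preserves and reflects equality, rank and $\le$, and stays good when entries are deleted.

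Suppose $\vx$ has fewer than $k$ entries. By (D3), such a map $\phi_j$ then exists for \emph{every} $j\in M(\vx)$. For each block $\beta$, choose $j(\beta)\in M(\vx,y)\subseteq M(\vx)$, where $y$ is any cell of the block. Since $j(\beta)\ne\beta$, the map $\phi_{j(\beta)}$ restricts to a bijection from block $\beta$ of $K$ to block $\beta$ of $K'$. Duplicator plays the union of these bijections, and every resulting position is good.
\end{proof}

\section{Constructions of Defect Systems}\label{apx:constructions}

\subsection{Cones, discs and gluing}

Adding a cone over a subcomplex preserves faithfulness. Hence so does suspension, which adds two cones over the whole complex. The suspension of a defect system anchored at $A$ is a defect system of the same order anchored at the suspension of $A$. To see this, put each cone cell in the block of its base and the two poles in block $\circ$, and note that an isomorphism fixing a cell also fixes the cones over it.

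To attach a \emph{disc} along a closed edge path $w_1\cdots w_\ell$ with $\ell\ge3$, add a cycle $p_1\cdots p_\ell$ on new vertices and the edges $w_ip_i$. Then cone off this cycle, and each quadrilateral $w_iw_{i+1}p_{i+1}p_i$, from a new vertex of its own. Every new cell is a simplex that contains a new vertex and meets the old complex in at most an edge. So this operation preserves faithful complexes, and also simplicial ones.

\begin{lemma}[Gluing]\label{lem:gluing}
Let $(K,K_j)$ be a defect system of order $k$ anchored at $A$, and let $f\colon A\to X$ be a continuous map to a finite CW complex. There is a defect system of order $k$, anchored at $A$, whose members are homotopy equivalent to $X\cup_fK$ and $X\cup_fK_j$. They are faithful if $K$ and the $K_j$ are.
\end{lemma}

\begin{proof}
We may assume that $X$ is simplicial and that $f$ is simplicial on an iterated barycentric subdivision of $A$. Let $C$ be the barycentric subdivision of its simplicial mapping cylinder \citep[Section~2.C]{hatcher}. It contains a subdivision $A'$ of $A$. Both $A'$ and the subdivision of each closed cell of $A$ are full subcomplexes of $C$. Let $Y$ be the union of $C$ and a collar $A\times[0,1]$, where $A\times\{1\}$ is subdivided and identified with $A'$.

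Attach $Y$ to $K$ and to each $K_j$ along $A\times\{0\}$, and put the new cells in block $\circ$. The homotopy types are as claimed. The isomorphisms in (D3) extend by the identity on $Y$.

For faithfulness, note that $K$ and $C$ are disjoint and that each collar cell $\sigma\times(0,1)$ has vertices in both. So it suffices to consider a cell whose vertices are among those of $\sigma\times(0,1)$. If it lies in $K$ or is a collar cell, it is a face of $\sigma\times(0,1)$ by faithfulness of $K$. If it lies in $C$, it is a face by fullness.
\end{proof}

\subsection{Wires and rings}

\begin{definition}[Fiber]
A \emph{fiber} of dimension $m\ge1$ is an $m$-dimensional cellular complex $\Phi$ with oriented $m$-cells, a finite group $G$ of cellular automorphisms, and a surjective homomorphism $\sgn\colon G\to\{\pm1\}$. We require that $\ker\sgn$ is transitive on the $m$-cells, and that each $g\in G$ sends every oriented $m$-cell to $\sgn(g)$ times an oriented $m$-cell. The fiber is \emph{$c$-blind} if for any $c$ cells there is an element of sign $-1$ that preserves each of them.
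\end{definition}

\begin{lemma}\label{lem:fibers}
\begin{enumerate*}[label=(\arabic*)]
\item The $3$-cycle with $G=\Sym(3)$ is a faithful $1$-blind fiber.
\item For each $m\ge2$ there is a faithful $2$-blind fiber of dimension $m$.
\item For each $m\ge1$ there is an $m$-blind fiber of dimension $m$ with abelian $G$.
\end{enumerate*}
\end{lemma}

\begin{proof}
The boundary of the $(m+1)$-simplex, with its boundary orientation and $G=\Sym(m+2)$, is a fiber. If $2^c<m+2$, then for any $c$ faces there are two vertices that belong to exactly the same ones. Their transposition preserves these faces. This proves (1), and (2) for $m\ge3$.

For $m=2$, take the complete bipartite graph on vertices $u_a,w_b$ with $a,b\in\Z/3$, and fill in its nine squares. Orient the square $Q_{ab}$ that omits $u_a$ and $w_b$ by the cyclic order $(u_{a+1},w_{b+1},u_{a+2},w_{b+2})$. Let $G\le\Sym(6)$ be the automorphism group of the graph, with the usual sign. It is generated by the rotation $u_a\mapsto u_{a+1}$, the transposition $u_a\mapsto u_{-a}$, and the exchange $u_a\leftrightarrow w_a$. The first is even and preserves all orientations. The other two are odd and reverse all orientations. The rotations of the two sides act transitively on the squares, so this is a fiber.

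Give the edge $u_aw_b$ and the square $Q_{ab}$ the label $(a,b)$. Give the vertex $u_a$ any label $(a,\cdot)$, and $w_b$ any label $(\cdot,b)$. Consider two cells with labels $(a,b)$ and $(a',b')$. If $a=a'$, the transposition of the two other $u$-vertices preserves both cells, and the case $b=b'$ is symmetric. If one of the cells is a vertex, the labels can be chosen so that one of these cases applies. Otherwise, the product of $(u_a\,w_b)$, $(u_{a'}\,w_{b'})$ and the transposition of the last two vertices is odd and preserves both cells.

For (3), decompose $S^m\subset\mathbb{R}^{m+1}$ into the cells $\{\pm x_i>0,\ x_{i+1}=\dots=x_m=0\}$ for $0\le i\le m$. Let $G$ be the group of coordinate sign changes and $\sgn=\det$. Among any $m$ cells some dimension $i$ is missing, and negating $x_i$ preserves all of them.
\end{proof}

\paragraph{Construction.}
Fix a fiber and signs $\epsilon_1,\dots,\epsilon_L$. Take copies $\Phi_0,\dots,\Phi_L$ of $\Phi$. For each $i\ge1$ and each $g\in G$ with $\sgn(g)=\epsilon_i$, add a \emph{tube} $\Phi\times[0,2]$ with label $g$, where the interval is subdivided at $1$. Identify its point $(x,0)$ with $x\in\Phi_{i-1}$ and its point $(x,2)$ with $gx\in\Phi_i$. Every cell now comes from a cell of $\Phi$. Add a cone, with apex $*$, over all cells that come from cells of dimension less than $m$.

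The result is a \emph{wire}. If $\Phi_L$ is identified with $\Phi_0$ before coning, the result is a \emph{ring}. \emph{Link $i$} consists of the cells of the tubes between $\Phi_{i-1}$ and $\Phi_i$ that lie in neither fiber, and of the cones over these cells. We count a cone over a cell of $\Phi_i$ as part of that fiber.

Before coning, the complex is a bundle over a simple graph and is a product over each edge. It is therefore faithful if $\Phi$ is, and so are the wire and the ring.

Fix an oriented $m$-cell $\sigma$ of $\Phi$. Its copy in $\Phi_i$, together with the cone over its boundary, is an oriented $m$-sphere $S_i$ through $*$. Let $s_i$ be its class in $\pi_m$.

\begin{lemma}\label{lem:topology}
Wires and rings are $(m-1)$-connected and have dimension $m+1$. Put $\epsilon=\prod_i\epsilon_i$. In a wire, $\pi_m\cong\Z$ is generated by $s_0=\epsilon s_L$. In a ring, $\pi_m$ is generated by $s_0$, and is $\Z$ if $\epsilon=1$ and $\Z/2$ if $\epsilon=-1$.
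\end{lemma}

\begin{proof}
Collapse the cone, which is contractible. What remains has one vertex, and otherwise only cells of dimensions $m$ and $m+1$. The $m$-cells generate $\pi_m$, and each $(m+1)$-cell identifies two generators up to sign. After eliminating the generators in the middle of the tubes, the relations say that each oriented $m$-cell $\tau$ of $\Phi_{i-1}$ equals $\epsilon_i$ times the oriented cell $g\tau$ of $\Phi_i$, for all $g$ of sign $\epsilon_i$. As $g$ varies, $g\tau$ runs through all $m$-cells. So the presentation reduces to generators $s_i$ and relations $s_{i-1}=\epsilon_is_i$, with $s_L=s_0$ in a ring. For $m=1$ the same argument applies in multiplicative notation.
\end{proof}

\paragraph{Gauge maps.}
Choose $h_i\in G$ for each fiber $\Phi_i$. Act on $\Phi_i$ by $h_i$. In link $i$, send the point $(x,t)$ of the tube labeled $g$ to the point $(h_{i-1}x,t)$ of the tube labeled $h_igh_{i-1}^{-1}$. This respects the identifications and extends over the cone. It is an isomorphism onto the wire or ring with signs $\sgn(h_i)\,\epsilon_i\,\sgn(h_{i-1})$, and we call it a \emph{gauge map}.

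The \emph{arc} from link $j$ to link $j'$ consists of the fibers $\Phi_j,\dots,\Phi_{j'-1}$ and the links $j+1,\dots,j'-1$. In a ring, indices are taken modulo $L$, so two links bound two arcs.

\begin{lemma}[Flipping an arc]\label{lem:flip}
Let the fiber be $c$-blind, and mark at most $c$ cells on the arc from $j$ to $j'$. Suppose that $G$ is abelian or that no two marked cells lie in the same link. Then some gauge map changes exactly the signs $\epsilon_j$ and $\epsilon_{j'}$, fixes the marked cells, and is the identity outside the arc and the links $j,j'$.
\end{lemma}

\begin{proof}
We take $h_i=1$ off the arc and $\sgn(h_i)=-1$ on it, so that only the marked cells need attention. A cone cell is fixed whenever its base is.

If $G$ is abelian, choose $h$ of sign $-1$ preserving the cells of $\Phi$ from which the marked cells come. Take $h_i=h$ along the arc. The labels of the tubes on the arc are then unchanged.

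Otherwise, for each link $i$ on the arc, let $g_i$ be the label of the tube containing its marked cell, or $g_i=1$ if there is none. Put $\gamma_j=1$ and $\gamma_i=g_i\gamma_{i-1}$. To a marked cell that comes from $\tau$ and lies in $\Phi_i$ or in link $i+1$, associate the cell $\gamma_i^{-1}\tau$ of $\Phi$. Choose $h$ of sign $-1$ preserving these at most $c$ cells, and put $h_i=\gamma_ih\gamma_i^{-1}$. Then $h_i\tau=\tau$ for each such marked cell, and $h_ig_ih_{i-1}^{-1}=g_i$ for each link on the arc. So all marked cells are fixed.
\end{proof}

\begin{lemma}\label{lem:systems}
Let $K$ have all signs $+1$, let $K_j$ have sign $-1$ at link $j$ only, and let block $j$ be link $j$. This is a defect system in each of the following cases.
\begin{enumerate}[label=(\arabic*)]
\item A ring with $2c+3$ links and a $c$-blind fiber, where $c=1$ or $G$ is abelian. The order is $2c+2$ and the anchor is $*$.
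\item A wire with $c+2$ links and a $c$-blind fiber with abelian $G$. The order is $c+1$ and the anchor is $S_0\cup S_L$.
\item A wire with $4$ links and a $2$-blind fiber. The order is $3$ and the anchor is $S_0\cup S_L$.
\end{enumerate}
\end{lemma}

\begin{proof}
In (1) and (2) there are more links than entries, so (D2) holds. In (1), a tuple of at most $2c+1$ cells has at most $c$ entries on one of the two arcs between $j$ and $j'$. Flip that arc. In (2), flip the unique arc, which contains neither $\Phi_0$ nor $\Phi_L$.

In (3) we modify $M$ for tuples with at least two entries in some link $i$. There is at most one such link. Let $M(\vx)$ consist of the unoccupied links among $\{3,4\}$ if $i\le2$, and among $\{1,2\}$ if $i\ge3$. This set is non-empty, and (D2) holds. For (D3), let $\vx$ have at most two entries. If two entries lie in the same link, the arc between the two members of $M(\vx)$ contains neither. Otherwise Lemma~\ref{lem:flip} applies directly.
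\end{proof}

\subsection{Torsion}

\begin{lemma}\label{lem:torsion}
For all $k\ge1$, $q\ge2$ and $m\ge1$, there is a defect system $(U,U_j)$ of order $k$, anchored at an $m$-sphere, whose members are $(m-1)$-connected simplicial complexes of dimension $m+1$. The group $\pi_m(U)\cong\Z/q$ is generated by the anchor, and $\pi_m(U_j)=0$.
\end{lemma}

\begin{proof}
By suspension and the Hurewicz theorem, it suffices to treat $m=1$.

Choose disjoint closed discs $D_1,\dots,D_{k+1}$ in an oriented $2$-sphere. For each pair $j\ne j'$, choose a family of $k$ disjoint paths from $\partial D_j$ to $\partial D_{j'}$ whose interiors avoid all the discs. Triangulate the complement of the open discs, in general position with respect to the paths, so finely that no closed triangle meets two paths of the same family. Let $B$ be the resulting decomposition of the sphere. Its faces are the triangles and the discs $D_j$. Orient its edges.

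For a $2$-cochain $\omega$ on $B$ with values in $\Z/q$, define $U(\omega)$ as follows. Start with the vertices of $B$. Add a loop $z_v$ at each vertex $v$. For each edge $e$ from $u$ to $v$, add parallel edges $e_a$ for $a\in\Z/q$. Subdivide all these loops and edges into three. Attach discs along the closed paths
\[
z_v^{\,q},\qquad z_u\,e_a\,e_{a+1}^{-1},\qquad e_a\,z_v\,e_{a+1}^{-1}.
\]
Finally, for each face $f$ with boundary word $(e^1)^{\eta_1}\cdots(e^r)^{\eta_r}$, where $\eta_i=\pm1$, attach a disc along every path
\[
(e^1_{a_1})^{\eta_1}\cdots(e^r_{a_r})^{\eta_r}\qquad\text{with}\qquad \textstyle\sum_i\eta_ia_i=\omega(f).
\]
Each cell was introduced for a vertex, edge or face of $B$, and we say that it lies \emph{over} it. Let $U=U(0)$ and $U_j=U(\mathbf 1_{D_j})$, and let block $j$ consist of the cells over $D_j$. Conditions (D1) and (D2) hold.

For a $1$-cochain $\alpha$, the substitution $e_a\mapsto e_{a+\alpha(e)}$ is an isomorphism $U(\omega)\to U(\omega+\delta\alpha)$. It fixes every loop $z_v$. Let $\alpha$ count signed crossings with one of the paths for $j,j'$, so that $\delta\alpha=\mathbf 1_{D_{j'}}-\mathbf 1_{D_j}$. This isomorphism moves a cell only if the closed cell of $B$ under it meets the path. A cell outside blocks $j,j'$ therefore rules out at most one of the $k$ paths. This proves (D3), with any one loop $z_v$ as the anchor.

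To compute $\pi_1$, contract the edges $e_0$ over a spanning tree of $B$. The loops $z_v$ become a single central element $z$ with $z^q=1$, and $e_a=z^ae_0$. The relations for a face $f$ all say that its boundary word in the $e_0$ equals $z^{-\omega(f)}$. For $\omega=0$ the group is $\Z/q\times\pi_1(B)=\Z/q$. For $\omega=\mathbf 1_{D_j}$, the faces other than $D_j$ form a disc, so their relations kill every $e_0$. The relation for $D_j$ then kills $z$.
\end{proof}

\section{Expressivity Limitations of Third-Order Networks}\label{apx:main}

A \emph{$k$-pair} is a pair $(K,K_j)$ of connected complexes from an anchored defect system of order at least $k$. An invariant \emph{respects} the pair if it has the same value on both members. By Lemma~\ref{lem:simulation} and Proposition~\ref{prop:criterion}, an invariant captured by third-order models on faithful complexes respects all faithful $3$-pairs.

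\subsection{Lowering the degree}

\begin{lemma}\label{lem:descent}
Let $I$ be an invariant of connected complexes of degree $m\ge2$. Suppose that $I$ respects all faithful $3$-pairs, or that it respects all $(m+1)$-pairs. Then $I$ has degree $m-1$.
\end{lemma}

\begin{proof}
We start with an observation. Let $W$ be an $(m-1)$-connected complex of dimension $m+1$, and let $A\subseteq W$ be a wedge of $m$-spheres. Suppose that $\pi_m(A)\to\pi_m(W)$ is onto, with kernel generated by one element $\rho\ne0$. The inclusion of $A$ extends to $A\cup_\rho e^{m+1}$. The group $H_{m+1}(W)$ is free, and its elements are spherical by the Hurewicz theorem. Representing a basis by spheres gives a map
\[
(A\cup_\rho e^{m+1})\vee rS^{m+1}\longrightarrow W
\]
that is the identity on $A$ and a homology isomorphism of simply connected complexes. It is therefore a homotopy equivalence relative to $A$. Hence, for any based map $g\colon A\to X$, the space $X\cup_gW$ has the same $m$-type as $X\cup_{g_*\rho}e^{m+1}$.

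Let $X$ be a connected finite complex and $f\in\pi_m(X)$. Lemmas~\ref{lem:fibers} and~\ref{lem:systems} provide wires with $m$-dimensional fiber that form a faithful system of order $3$, and others that form a system of order $m+1$. Take the system that matches the hypothesis. Its anchor is the wedge $S_0\cup S_L$. By Lemma~\ref{lem:topology}, the observation applies with $\rho=s_0-s_L$ for $K$ and $\rho=s_0+s_L$ for $K_j$. Map both spheres to $X$ by $f$ and apply Lemma~\ref{lem:gluing}. This gives
\[
I(X)=I(X\vee S^{m+1})=I(X\cup_{2f}e^{m+1}).
\]
Next take the system of Lemma~\ref{lem:torsion} with $q=2$, and map its anchor to $X$ by $f$. Here $\rho$ is twice the generator for $U$ and is the generator for $U_j$. This gives
\[
I(X\cup_{2f}e^{m+1})=I(X\cup_fe^{m+1}).
\]

So attaching an $(m+1)$-cell never changes $I$. In particular $I(X\vee S^m)=I(X)$, and the skeleta of $X$ satisfy $I(X)=I(X^{(m+1)})=I(X^{(m)})$. If $X$ and $Y$ have the same $(m-1)$-type, so do their $m$-skeleta. Whitehead's stabilization theorem now gives $I(X)=I(Y)$.
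\end{proof}

\subsection{The fundamental group}

In this subsection, $I$ is a function on finitely presented groups such that $I\circ\pi_1$ respects all faithful two-dimensional $3$-pairs.

\begin{lemma}\label{lem:involution}
If $z\in\Gamma$ satisfies $z^2=1$, then $I(\Gamma)=I(\Gamma/\langle\!\langle z\rangle\!\rangle)$.
\end{lemma}

\begin{proof}
Take the system of Lemma~\ref{lem:torsion} with $k=3$, $q=2$ and $m=1$. At a vertex of its anchor, wedge on a simplicial $2$-complex with fundamental group $\Gamma$. Attach a disc that identifies the anchor with $z$. The isomorphisms extend by the identity, so we obtain a simplicial $3$-pair. By van Kampen's theorem its fundamental groups are $\Gamma/\langle\!\langle z^2\rangle\!\rangle=\Gamma$ and $\Gamma/\langle\!\langle z\rangle\!\rangle$.
\end{proof}

\begin{lemma}[Killing inverted generators]\label{lem:reflection}
Let $\langle E\mid R\rangle$ be a finite presentation with non-empty relators. Let a finite group $T$ permute the letters $E^{\pm1}$, commuting with inversion and preserving the set of words $R$. Let $E_0\subseteq E$ be such that $E_0^{\pm1}$ is $T$-invariant and every $s\in E_0$ is sent to $s^{-1}$ by some element of $T$. Then
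\[
I(\langle E\mid R\rangle)=I(\langle E\mid R,E_0\rangle).
\]
\end{lemma}

\begin{proof}
For $s\in E_0$, let $P_s$ be a ring with five links whose fiber is the $3$-cycle. Let $u,v$ be two vertices of $\Phi_0$, and let $\iota$ be the gauge map in which every $h_i$ is the transposition $(u\,v)$. Whatever the signs of the links, $\iota$ is an involution of the ring. It reverses the loop $*\,u\,v\,*$, which generates $\pi_1(P_s)$. For $s\notin E_0$, let $P_s$ be just a $3$-cycle $*\,u\,v$, and let $\iota$ exchange $u$ and $v$.

Wedge the $P_s$ at $*$, represent the letter $s$ by the loop $*\,u\,v\,*$ in $P_s$, and attach a disc along each word of $R$. Call the result $K$ if all signs are $+1$, and $K_j$ if link $j$, and no other, has sign $-1$ in every ring. Let block $j$ be the union of link $j$ over all rings. These are faithful $2$-complexes, and Lemma~\ref{lem:topology} gives
\[
\pi_1(K)=\langle E\mid R\rangle,\qquad \pi_1(K_j)=\langle E\mid R,\ s^2\ (s\in E_0)\rangle .
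\]
The group $T$ acts on each of them, preserving blocks and fixing $*$. An element $t$ that sends $s$ to $s'$ or to $s'^{-1}$ maps $P_s$ to $P_{s'}$ by the identity or by $\iota$, respectively. It maps the disc of a word $r$ to the disc of $t(r)$.

We check (D3) for order $3$. Let $\vx$ have at most two entries, none in blocks $j<j'$. In each ring consider the arc from $j$ to $j'$. It does not contain $\Phi_0$, so a gauge map with $h_i=1$ off these arcs extends by the identity over the discs.

If each of these arcs contains at most one entry, flip all of them by Lemma~\ref{lem:flip}. Otherwise both entries lie on the arc of one ring $P_s$. First apply an element $t\in T$ that inverts $s$; this is an automorphism of $K_j$. Then apply the gauge map with $h_i=(u\,v)$ on the arcs of all rings and $h_i=1$ elsewhere. The composite is an isomorphism $K_j\to K_{j'}$. On the arc of $P_s$ it equals $\iota^2$, so it fixes $\vx$.

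Thus $(K,K_j)$ is a $3$-pair anchored at $*$. To finish, apply Lemma~\ref{lem:involution} to each $s\in E_0$ in turn.
\end{proof}

\begin{lemma}[Symmetrization]\label{lem:symmetrize}
$I(\Gamma)=I(1)$ for every finitely presented group $\Gamma$.
\end{lemma}

\begin{proof}
Fix a finite presentation of $\Gamma$ with non-empty relators. Let $N\ge3$ exceed the length of every relator by at least $2$. We define a group $\widetilde\Gamma$. For each generator $a$ of $\Gamma$ and $1\le i<j\le N$, it has a generator $x^a_{ij}$. We write $x^a_{ji}$ for the inverse letter. There are two kinds of relators. The first kind is
\[
x^a_{ij}\,x^a_{jl}\,x^a_{li}\qquad(i,j,l\text{ distinct}).
\]
For the second kind, take a relator $r=a_1^{\eta_1}\cdots a_\ell^{\eta_\ell}$ of $\Gamma$, with $\eta_\nu=\pm1$, and any distinct indices $p,p',i_1,\dots,i_\ell$. The corresponding relator is
\begin{equation}\label{eq:word}
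(x^{a_1}_{i_1p})^{\eta_1}\cdots(x^{a_\ell}_{i_\ell p})^{\eta_\ell}\;
(x^{a_\ell}_{p'i_\ell})^{\eta_\ell}\cdots(x^{a_1}_{p'i_1})^{\eta_1}.
\end{equation}
The group $\Sym(N)$ permutes the indices and preserves both kinds of relators. The transposition $(i\,j)$ inverts $x^a_{ij}$. Lemma~\ref{lem:reflection}, with $E_0$ the set of all generators, gives $I(\widetilde\Gamma)=I(1)$.

Now apply the lemma with $T=\Sym(N-1)$ and $E_0=\{x^a_{ij}: i<j<N\}$. Modulo $E_0$, the relators of the first kind say exactly that $x^a_{iN}$ does not depend on $i$. Call this element $a$, so that $x^a_{Ni}=a^{-1}$. The word \eqref{eq:word} becomes $r$ if $p=N$, and $r^{-1}$ if $p'=N$. It becomes $a_\nu^{-\eta_\nu}a_\nu^{\eta_\nu}$ if $i_\nu=N$, and the empty word if none of its indices is $N$. So the quotient is $\Gamma$, and $I(\widetilde\Gamma)=I(\Gamma)$.
\end{proof}

The model for $x^a_{ij}$ is the element of $\Gamma^N$ with $a^{-1}$ in position $i$ and $a$ in position $j$. These elements generate the kernel of the sum map $\Gamma^N\to\Gamma^{\mathrm{ab}}$. For free $\Gamma$, such kernels are familiar in geometric group theory \citep{dison}.

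\subsection{Completing the proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
SMCN separates complexes with different numbers of components \citep{eitan}, so (3) implies (2). Clearly (2) implies (1).

Assume (1). On connected complexes $I$ respects all faithful $3$-pairs. Repeated use of Lemma~\ref{lem:descent} shows that it has degree $1$ there, and Lemma~\ref{lem:symmetrize} shows that it is constant. Disjoint union with a fixed faithful complex $Z$ preserves defect systems, so the same argument applies to $X\mapsto I(X\sqcup Z)$. We can therefore replace the components of any complex by points, one at a time, without changing $I$. This is (3).

The last sentence of the theorem follows from Lemma~\ref{lem:symmetrize}, which uses only two-dimensional pairs.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:stable}]
Consider the equivalence relation on $(N-1)$-types of connected finite complexes that is generated by the faithful $3$-pairs. The equivalence class is an invariant of degree $N-1$ that respects these pairs. By Lemmas~\ref{lem:descent} and~\ref{lem:symmetrize} it is constant. So there is a finite chain from $X$ to $Y$ in which consecutive complexes either have the same $(N-1)$-type or form a faithful $3$-pair.

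Passing to $N$-skeleta preserves both kinds of steps. So does wedging with simplicial $N$-spheres, where for a pair we attach them at a vertex of the anchor. By Whitehead's stabilization theorem, for all large $r$ we obtain a chain from $X\vee rS^N$ to some $Y\vee r'S^N$ whose steps are homotopy equivalences and faithful $3$-pairs. Both preserve the Euler characteristic, so $r'=r$. Both also preserve every captured homotopy invariant.
\end{proof}

\section{Simplicial Inputs}\label{apx:simplicial}

\begin{proof}[Proof of Theorem~\ref{thm:simplicial}]
The pair in Lemma~\ref{lem:involution} is already simplicial. In Lemma~\ref{lem:reflection}, the only non-simplicial cells are the squares of the tubes. Subdivide each of them by a central vertex. Gauge maps and $T$ still act. It suffices to show that SMCN does not separate the subdivided complexes $K$ and $K'=K_2$, since Lemma~\ref{lem:symmetrize} then follows as before.

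For $\vj=(j_s)\in\{2,3,4\}^{E_0}$, let $K_\vj$ be the complex in which link $j_s$ of the ring $P_s$ has sign $-1$, for each $s$. Call these links \emph{twisted}. Call $(x,y)\mapsto(x',y')$ \emph{good} if, for some $\vj$, the simplices $x,y$ avoid the twisted links and some isomorphism $\phi\colon K_\vj\to K'$ sends them to $x',y'$. Good positions exist, preserve ranks and equality, and are closed under exchanging or repeating entries.

\emph{Claim.} For every good position there is a bijection $f$ from the simplices of $K$ to those of $K'$ with the following properties for every $z$. The position $(z,y)\mapsto(f(z),y')$ is good, and $z$ has the same incidence, adjacency and co-adjacency relations with $x$ as $f(z)$ has with $x'$.

Taking $z=y$ shows that good positions preserve the input matrices. By induction over the layers, the claim then shows that all SMCN features agree at good positions. Indeed, every sum in a layer is built from sums over one argument, ranging over all simplices of a rank or over a neighborhood of $x$ or $y$. So the outputs agree.

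To prove the claim, put $f=\phi$ outside the twisted links. The relations between two simplices outside these links are the same in $K$ and $K_\vj$. This is clear for incidence and co-adjacency. For adjacency, note that each simplex on the boundary of a link lies in a triangle of that link, whatever its sign.

It remains to define $f$ on link $j=j_s$ of each ring $P_s$. The simplex $x$ meets the closure of this link in a simplex $\tau$. It is empty, or the apex, or a cell of one of the two adjacent fibers (counting their cone edges). The relations between $x$ and a simplex $z$ of the link are determined by the rank of $x$ and the position of $z$ relative to $\tau$ within the closed link. For adjacency, this holds because a simplex containing both $x$ and $z$ belongs to the link, which forces $x=\tau$.

Choose $j'\in\{2,3,4\}\setminus\{j\}$ such that $y$ is not in link $j'$ of $P_s$. Consider the arc of $P_s$ between these two links that avoids $\Phi_0$. We construct an isomorphism $\psi\colon K_{\vj'}\to K_\vj$, for some $\vj'$ with $j'_s=j'$, that preserves each link of $P_s$ and fixes $y$ and $\tau$.
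\begin{itemize}
\item If $y$ is not on the arc, flip the arc by Lemma~\ref{lem:flip}, marking $\tau$ if it lies there. The other rings are unchanged.
\item If $y$ is on the arc, compose an element $t\in T$ that inverts $s$ with the gauge map equal to $(u\,v)$ on this arc only. The composite fixes the arc, and $t$ permutes the entries of $\vj$ for the other rings. If $\tau$ is moved, it lies in the fiber next to link $j$ that is not on the arc. This fiber is not $\Phi_0$. A gauge map that rotates only this fiber returns $\tau$ to its place, changes no sign, and fixes the arc.
\end{itemize}
In both cases, $y$ and link $j$ of $P_s$ avoid the twisted links of $K_{\vj'}$. Put $f=\phi\psi$ on this link. It is a bijection onto the image under $\phi$ of the corresponding link of $K_\vj$. The isomorphism $\phi\psi$ shows that the new positions are good. Since $\psi$ fixes $\tau$, the relations with $x$ are preserved. This proves the claim.
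\end{proof}

\section{Higher Orders and Subdivision}\label{apx:higher}

Orient each simplex of $\sd K$ by the order of its chain. Let $C_i$ be the space of rational $i$-chains of $\sd K$, let $\partial_i\colon C_i\to C_{i-1}$ be the boundary map, and put $\Delta_i=\partial_{i+1}\partial_{i+1}^\top$. The traces $\tr\Delta_i^n$ for $0\le n\le\dim C_i$ determine the spectrum of $\Delta_i$, and hence $\dim C_i$ and $\rank\partial_{i+1}$. Since
\[
b_d=\dim C_d-\rank\partial_d-\rank\partial_{d+1},
\]
two complexes with different $b_d$ differ in one of these traces with $i\le d$. On two given inputs every feature takes finitely many values, so any pointwise operation used below can be realized exactly by an MLP.

\begin{proof}[Proof of Theorem~\ref{thm:law}]
\emph{Sufficiency.}
The matrix $\Delta_i^n$ is a function of two chains of $i+1$ cells each. The matrix $\partial_{i+1}^\top\Delta_i^n$ is a function of $2i+3$ cells. It is obtained from $\Delta_i^n$ by inserting a new argument in each possible position of the first chain, taking the alternating sum, and multiplying by the indicator that the first $i+2$ arguments form a chain. Applying $\partial_{i+1}$ is an alternating sum of maps that each sum out one argument.

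These are equivariant linear maps and pointwise operations on features of at most $2d+3$ cells, and the chain indicator is a product of entries of the input incidence matrices and of inequality indicators. The trace is also an equivariant linear map. So MCNs of order $2d+3$ capture $b_d$.

\emph{Necessity.}
Suppose that order $k$ captures $F(H_d)$. Let $\Lambda$ be a finitely generated abelian group, and let $X$ be a connected simplicial complex of dimension at most $d+1$ with $H_d(X)=\Lambda$. Wedge $X$ onto the system of Lemma~\ref{lem:torsion}, with $m=d$, at a vertex of the anchor. This gives $F(\Lambda\oplus\Z/q)=F(\Lambda)$ for all $q\ge2$. Hence $F$ depends only on the rank.

Suppose that $k\le2d+2$. Take the ring of Lemma~\ref{lem:systems}(1) with the $d$-blind fiber of Lemma~\ref{lem:fibers}(3), and wedge on $X$ at $*$. By Lemma~\ref{lem:topology},
\[
F(\Lambda\oplus\Z)=F(\Lambda\oplus\Z/2)=F(\Lambda).
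\]
So $F$ is constant, a contradiction. For $d=1$ we can use the $3$-cycle as the fiber, and then all complexes in the argument are faithful and two-dimensional.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:type}]
If $m\ge k-1$, the invariant respects all $(m+1)$-pairs. So Lemma~\ref{lem:descent} lowers its degree from $m$ to $m-1$. Repeat until the degree is $k-2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sd}]
Call the set of ranks of a chain its \emph{type}. For distinct $i$-simplices $x,z$ of $\sd K$, the entry $\Delta_i(x,z)$ is non-zero exactly when they lie in a common $(i+1)$-simplex. In that case their types differ, and the entry is a sign determined by the two types. The diagonal entry $\Delta_i(x,x)$ is the number of $(i+1)$-simplices containing $x$, which one HOMP layer computes.

Start from the identity matrix on the $i$-simplices, which is an equivariant feature. Given $h=\Delta_i^n$, split $h(x,y)$ into channels according to the type of $x$. An SCL layer sums each channel over the simplices adjacent to $x$. Its MLP discards the sum for the type of $x$ itself, combines the other sums with their signs, and adds $\Delta_i(x,x)h(x,y)$. The result is $\Delta_i^{n+1}$. A final equivariant layer takes the trace. So SMCN computes the trace in which the two inputs differ.
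\end{proof}

\end{document}
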